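# Exact Admissible Sets and the Cost of Nearest Neighbours in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression method Diona of Sabug and Kerrigan bounds a function with $L$-Lipschitz Hessian by linear programs that tie the query point to each of $N$ nearby samples. It leaves out the relations among these neighbours, and all samples farther away. We ask what each omission costs, and answer for random samples as the dimension $D$ grows. The first costs nothing unless $N$ is exponential: Diona's polytope is the exact admissible set, up to a factor $1+o(1)$ in $L$, if and only if $\log N=o(D)$. The second is expensive. For $D^2\ll N\le e^{o(D)}$, the minimax error from the $N$ nearest noiseless samples is asymptotic to $\frac16L\rho^3D/\log(N/D^2)$, where $\rho$ is the distance to the closest one. In contrast, $O(D^2)$ samples at distances about $\rho$ and $2\rho$ achieve $\frac23L\rho^3$, which no neighbour set improves for Diona. We also obtain the sharp asymptotics for derivatives, for bounded noise, and for every higher order of smoothness.

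## 1. Introduction

Local regression estimates a function at a query point from a few surrounding samples, and set membership methods supply a guaranteed interval [2]. Direct Inference on Admissible Sets (Diona) [1] does both for functions with a Lipschitz Hessian. It selects a poised neighbour set of smallest radius, writes Taylor inequalities between the query and each neighbour, and optimises over the resulting polytope.

Errors of local polynomial formulas are usually bounded through poisedness [3], local polynomial reproduction [4], or the growth function of Davydov and Schaback [5]. Random samples are treated in [6]. These bounds do not give the sharp dependence on the dimension $D$, and the one in [1] carries a factor larger than $D$. Krieg [7] determines the sample complexity of uniform recovery up to a factor $C^D$, using grids. Exact admissible sets and sharp multivariate constants are available for smoothness of order one or two [2, 8, 9]. From order three on, the general extension theorems [10, 11] lose a factor that grows with $D$.

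This paper asks how much of Diona's uncertainty comes from its linear program, and how much from its choice of neighbours. Our contributions are as follows.

- We show that the query-to-neighbour inequalities are interpolation conditions, with constant close to one, whenever the neighbour directions are nearly orthogonal. For $N$ random neighbours and a Lipschitz Hessian, the constant tends to one exactly when $\log N=o(D)$.
- We determine the bounds from the $N$ nearest samples up to a factor $1+o(1)$. For subexponential $N$, they are the minimax errors among all estimators using those samples. To our knowledge, these are the first sharp high-dimensional constants for recovery from scattered values at smoothness three or more.
- We show that minimum-radius poised sets lose a factor of order at least $\sqrt D$ over most of the allowed range of the poisedness threshold. A selection rule with $O(D^2)$ neighbours removes this loss.

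Several ideas come from elsewhere. Concentration of neighbour distances is classical [12]. Functions supported on spherical caps interpolate nearly orthogonal data in [13]. Hypercontractivity yields random cubature rules in [14]. Extrapolation in the squared radius reduces the bias of nearest-neighbour estimates in [15]. Lemma 2 adapts the multistage correction of Kim and Roche [16].

### Notation

The query point is the origin of $\mathbb R^D$, and $|\cdot|$ is the Euclidean norm. The sample locations $x_1,\dots,x_n$ are ranked by their distances $\rho_i=|x_i|>0$. We put $\rho=\rho_1$ and $\theta_i=x_i/\rho_i$.

The smoothness order $k\ge3$ is fixed, with $k=3$ for Diona. We write $\mathcal P$ for the polynomials of degree less than $k$, and $Ju\in\mathcal P$ for the Taylor polynomial of $u$ at the origin. For $k=3$, this is the state triple of [1]. We set
$$V=D^{k-1},\qquad m=\lfloor (k-1)/2\rfloor .$$

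Constants $C$ depend only on $k$ unless stated otherwise. Limits are taken as $D\to\infty$, and the sample sizes, the smoothness bound and the noise bound may vary with $D$. The relation $A\sim B$ means that $A/B\to1$ in probability, and "w.h.p." means with probability tending to one.

## 2. Theoretical framework

### 2.1. Preliminaries

Let $\mathcal F(L)$ consist of the $u\in C^{k-1}(\mathbb R^D)$ whose $(k-1)$st derivative along every unit-speed line is $L$-Lipschitz.

**Assumption 1 (Smoothness and noise).** The unknown function $u$ lies in $\mathcal F(L)$, and the measurements satisfy $|z_i-u(x_i)|\le\bar\epsilon$. The bounds $L,\bar\epsilon\ge0$ are known and not both zero.

For $k=3$, Banach's theorem on symmetric multilinear forms [17] identifies $\mathcal F(L)$ with the functions whose Hessian is $L$-Lipschitz in the spectral norm. The assumption in [1] is written with $\|\cdot\|_\infty$. Read as an induced norm, it defines a subclass of $\mathcal F(L)$. Our exactness and minimax statements refer to $\mathcal F(L)$, while our formulas for Diona's own bounds do not depend on this choice.

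**Assumption 2 (Locally uniform sampling).** Before ranking, the $n$ locations are independent and uniform in a ball centred at the query point.

This covers an interior query in any uniformly sampled region: take a ball inside the region and condition on the number of samples in it.

### 2.2. Exact and Taylor-based admissible sets

Put $\tau(t)=\bar\epsilon+Lt^k/k!$. For a neighbour set $\mathcal N$, define
$$
\begin{aligned}
\mathcal T^\star(L)&=\{Ju:\ u\in\mathcal F(L),\ |u(x_i)-z_i|\le\bar\epsilon\ \text{ for } i\in\mathcal N\},\\
\mathcal T(L)&=\{p\in\mathcal P:\ |p(x_i)-z_i|\le\tau(\rho_i)\ \text{ for } i\in\mathcal N\}.
\end{aligned}
$$
Taylor's theorem gives $\mathcal T^\star(L)\subset\mathcal T(L)$.

**Lemma 1 (Elimination of the latent variables).** For $k=3$, Diona's admissible set of query triples is $\mathcal T(L)$.

Now take zero data. For $0\le j<k$, define
$$
E_j(\mathcal N)=\sup_{p\in\mathcal T^\star(L),\,|e|=1}|\partial_e^jp(0)|,\qquad
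W_j(\mathcal N)=\sup_{p\in\mathcal T(L),\,|e|=1}|\partial_e^jp(0)|.
$$
For arbitrary data, half the difference of two admissible polynomials is admissible for zero data. Hence $W_j$ is the largest half-width that the linear program can report for a $j$th directional derivative. Without noise, it is a growth function in the sense of [5].

Likewise, $E_j$ is the minimax error, in the worst direction, among all estimators that use the samples in $\mathcal N$. The midpoint of the exact interval attains it. No estimator does better, because $u$ and $-u$ can both produce zero data.

**Problem 1.** Determine when $\mathcal T$ agrees with $\mathcal T^\star$, how large $W_j$ and $E_j$ are for nearest neighbours, and which neighbours minimise $W_0$.

### 2.3. Neighbour samples

We write $\mathcal N_N=\{1,\dots,N\}$ for the $N$ nearest samples. A neighbour set is *distance-based* if it is determined by $\rho_1,\dots,\rho_n$. It has *coherence at most $\chi$* if $|\langle\theta_i,\theta_l\rangle|\le\chi$ for all distinct $i,l\in\mathcal N$.

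The nearest samples will be described by a problem in two variables, a coordinate $t$ along an axis and the squared distance $s$ from that axis.

**Definition 1 (Planar extremal problem).** Let $\mathcal Q$ be the span of the monomials $t^as^b$ with $a+2b<k$. For $0<r<R$, let $\Psi_j(r,R)$ be the maximum of $|\partial_t^jq(0,0)|$ over the $q\in\mathcal Q$ satisfying
$$
|q(t,s)|\le\tau\big(\sqrt{t^2+s}\big)\qquad\text{whenever } s\ge r^2 \text{ and } t^2+s\le R^2 .
$$

## 3. Theoretical properties

All proofs are collected in the Appendix. The first result is deterministic.

**Theorem 1 (Exactness for incoherent neighbours).** Suppose that $\mathcal N$ has coherence at most $\chi\in(0,1/8]$. Then, for all data and every noise bound,
$$
\mathcal T^\star(L)\subset\mathcal T(L)\subset\mathcal T^\star\big((1+C\chi^{1/3})L\big).
$$
In particular, $E_j\le W_j\le(1+C\chi^{1/3})E_j$.

The constant is independent of the dimension, the number of neighbours and their distances. The noise bound is the same in all three sets.

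**Theorem 2 (Threshold for exactness).** Let Assumption 2 hold.

1. If $\mathcal N$ is distance-based and has at most $e^{o(D)}$ elements, then w.h.p. $\mathcal T(L)\subset\mathcal T^\star((1+o(1))L)$ for all data.
2. Let $k=3$, $\bar\epsilon=0$ and $\mathcal N=\mathcal N_N$, with $N\ge e^{cD}$ for a fixed $c>0$. There is $\eta=\eta(c)>0$ such that w.h.p. $\mathcal T(L)\not\subset\mathcal T^\star((1+\eta)L)$ for some data.

Below exponential size, therefore, no valid constraint between neighbours can improve the worst-case bounds to leading order. We now compute these bounds.

**Theorem 3 (Nearest-neighbour law).** Under Assumption 2, let $N<n$, $N/V\to\infty$ and $\log N=O(D)$. Put
$$
\Lambda=\log(N/V),\qquad \beta=e^{\Lambda/D},\qquad R=\rho_{N+1},\qquad r=R/\beta .
$$
Then $r\sim\rho$, and $W_j(\mathcal N_N)\sim\Psi_j(r,R)$ for $0\le j<k$. If $\log N=o(D)$, then also $E_j(\mathcal N_N)\sim\Psi_j(r,R)$.

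The samples ranked between $V$ and $N$ fill a shell of relative thickness $\beta-1$, and the closer ones are too few to constrain a polynomial. Estimating at the centre is thus an extrapolation from a thin shell, although the neighbours surround the query.

**Corollary 1 (Value, gradient and Hessian).** In Theorem 3, let $k=3$ and $\bar\epsilon=0$. With $\gamma=\min\{\beta,2\}$ and $\tilde\gamma=\min\{\beta,\sqrt{3/2}\}$,
$$
W_0\sim\frac{L\rho^3}{6}\,\frac{\gamma^2}{\gamma-1},\qquad
W_1\sim\frac{L\rho^2}{6}\,\frac{\tilde\gamma^3}{\sqrt{\tilde\gamma^2-1}},\qquad
W_2\sim\frac{L\rho}{3}\Big(\gamma+\frac1{\gamma-1}\Big).
$$

The two ends of the range are shown below. The first row also gives the minimax errors $E_j$.

| Number of neighbours | Value | Gradient | Hessian |
|---|---|---|---|
| $D^2\ll N\le e^{o(D)}$ | $\dfrac{L\rho^3}{6}\dfrac{D}{\Lambda}$ | $\dfrac{L\rho^2}{6}\sqrt{\dfrac{D}{2\Lambda}}$ | $\dfrac{L\rho}{3}\dfrac{D}{\Lambda}$ |
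| $N\ge2^D$ | $\dfrac23L\rho^3$ | $\dfrac{\sqrt3}{4}L\rho^2$ | $L\rho$ |

**Corollary 2 (Higher orders and Lebesgue constants).** In Theorem 3, if $\log N=o(D)$, then
$$
E_0(\mathcal N_N)\sim2^{m-1}(D/\Lambda)^m\,\tau(\rho).
$$
In the whole range of Theorem 3, with $T_m$ the Chebyshev polynomial,
$$
\min\Big\{\sum_{i\le N}|w_i|:\ \sum_{i\le N}w_ip(x_i)=p(0)\ \text{ for all }p\in\mathcal P\Big\}\sim T_m\big(\coth(\Lambda/D)\big).
$$

The second formula is a lower bound on the worst-case noise amplification of every polynomial-reproducing linear method on nearest neighbours. This includes moving least squares with arbitrary weights.

## 4. Implementation notes

### 4.1. Minimum-radius poised sets

Let $k=3$. Scale a neighbour set to radius one, and let $\Phi$ map a triple $(u,g,\operatorname{vech}H)$ to the values of its quadratic at the neighbours. The set is $\mu_0$-poised [1] if the smallest singular value of $\Phi$ is at least $\mu_0\sqrt{|\mathcal N|}$. The upper limit for $\mu_0$ given in [1] is asymptotic to $1/D$.

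**Proposition 1 (Cost of the minimum radius).** Under Assumption 2, let $\bar\epsilon=0$, $n\ge e^{3\sqrt D}$ and $0<\mu_0\le0.7/D$. Then w.h.p. a minimum-radius $\mu_0$-poised set exists, and every such set satisfies
$$
W_0\ge E_0\ge(1-o(1))\frac{\sqrt D}{12}L\rho^3 .
$$

### 4.2. Selection by shells

Fix $1=\gamma_0<\gamma_1<\dots<\gamma_m$ and put $M=\lceil C_0V\rceil$, where $C_0$ is a sufficiently large constant depending on $k$. The *shell rule* takes $m+1$ groups of $M$ consecutively ranked samples, with group $l$ starting at rank $\lceil\gamma_l^D\rceil$. It uses only the distances and needs no poisedness test.

**Theorem 4 (Dimension-free bounds).** Under Assumption 2 with $n>\gamma_m^D+M+1$, the shell rule satisfies
$$
E_0\sim W_0\sim\sum_{l=0}^m\tau(\gamma_l\rho)\prod_{i\ne l}\frac{\gamma_i^2}{|\gamma_i^2-\gamma_l^2|}.
$$

**Corollary 3 (Optimality of two shells).** Let $k=3$ and $\bar\epsilon=0$. In Theorem 4, the choice $\gamma_1=2$ uses $O(D^2)$ samples and gives $W_0\sim\frac23L\rho^3$. Moreover:

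1. Every neighbour set, in every sample layout, has $W_0\ge\frac23L\rho^3$.
2. Every distance-based rule selecting at most $e^{o(D)}$ samples has $E_0\ge(\frac23-o(1))L\rho^3$ w.h.p.
3. The entire data set has $E_0\ge L\rho^3/48$.

A linear program of the same order of size as in [1] thus comes asymptotically within a factor 32 of the best value estimator on all samples.

## 5. Conclusions and outlook

In high dimension, Diona's inequalities extract essentially all the information in a subexponential, distance-based neighbour set. Its loss comes from taking the neighbours as close as possible. Placing half of them at twice the nearest distance removes the dimension factor from the value bound.

These results are asymptotic and concern worst-case bounds under random sampling. We have not tested them on the low-dimensional Sobol layouts of [1]. Two constants remain undetermined: the best exponent of $\chi$ in Theorem 1, and the minimax constant for estimators using all samples, which Corollary 3 places between $1/48$ and $2/3$.

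## Appendix

### Standard tools

**(T1) Nets [18].** Consider a class of sets of VC dimension at most $V$, and $M\ge\max\{V,8/\varepsilon\}$ independent points with a common law. The probability that some set of measure greater than $\varepsilon$ contains none of the points is at most $2(2eM/V)^V2^{-\varepsilon M/2}$.

For a fixed function $f$, the classes $\{p>f\}$ and $\{p\ge f\}$, $p\in\mathcal P$, have VC dimension at most $\dim\mathcal P+1$. This is at most $V$ for large $D$.

**(T2) Hypercontractivity [19, Ch. 5].** A polynomial $Z$ of degree $d$ in independent Gaussian variables satisfies $\|Z\|_q\le(q-1)^{d/2}\|Z\|_2$ for $q\ge2$.

Consequently, there is $c_k>0$ such that any $h\in\mathcal P$ with mean zero on a sphere, of any dimension, is nonnegative on at least a fraction $c_k$ of that sphere. Indeed, polar coordinates transfer the Gaussian inequality to each spherical harmonic of $h$. Summing gives $\|h\|_4\le C\|h\|_2$, so $\|h\|_2\le C^2\|h\|_1$ by Hölder's inequality. Finally, $\|h\|_1=2\mathbb Eh_+\le2\|h\|_2\,\mathbb P(h>0)^{1/2}$.

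**(T3) Order statistics.** Under Assumption 2, the $\theta_i$ are independent, uniform on the sphere, and independent of the distances. Up to scale, the $\rho_i^D$ are uniform order statistics. Hence $\rho_i/\rho=i^{1/D}e^{O_{\mathbb P}(1/D)}$ along any sequence of ranks. Given the distances at two ranks, the unordered samples between them are independent and uniform in the corresponding annulus. The same holds for the ball below a given rank.

### Proof of Lemma 1

Let $p$ be the quadratic of the query triple. Diona's backward value constraint and noise constraint read
$$|u^{(i)}-p(x_i)|\le L\rho_i^3/6,\qquad |u^{(i)}-z_i|\le\bar\epsilon .$$
A latent value $u^{(i)}$ satisfying both exists exactly when $|p(x_i)-z_i|\le\tau(\rho_i)$. Given such a value, choose the latent gradient $\nabla p(x_i)$ and the latent Hessian $\nabla^2p$. The gradient and Hessian constraints then have zero residual, and the forward value constraint coincides with the backward one. ∎

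### Proof of Theorem 1

Let $p\in\mathcal T(L)$. Choose $c_i\in[-1,1]$ with $|p(x_i)+c_iL\rho_i^k/k!-z_i|\le\bar\epsilon$. Put $\delta=\chi^{1/3}\le1/2$ and
$$
g_i(x)=\langle x,\theta_i\rangle-\delta|x|,\qquad f=\frac1{k!}\sum_{i\in\mathcal N}c_i\,(g_i)_+^k .
$$
The function $f$ is homogeneous of degree $k$ and of class $C^{k-1}$, with $Jf=0$. Since $\chi\le\delta$, we have $g_l(x_i)\le0$ for $l\ne i$, while $g_i(x_i)=(1-\delta)\rho_i$. So $u=p+L(1-\delta)^{-k}f$ fits the data within $\bar\epsilon$, and $Ju=p$. It remains to show that $f\in\mathcal F(1+C\delta)$.

By continuity, it suffices to consider lines that miss the origin. Along such a line, the $(k-1)$st derivative of $f$ is continuous and piecewise smooth. By homogeneity, we need only bound $\partial_v^kf(x)$ for $|x|=|v|=1$.

Let $A=\{i:g_i(x)>0\}$, which we may assume nonempty. Let $\lambda$ be the largest eigenvalue of the Gram matrix of $(\theta_i)_{i\in A}$. Then
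$$
|A|\delta^2\le\sum_{i\in A}\langle x,\theta_i\rangle^2\le\lambda\le1+\chi|A|\le1+\delta\lambda,
$$
so $\lambda\le1/(1-\delta)$.

For $i\in A$, put $\alpha_i=\langle v,\theta_i\rangle$ and $b_i=|\alpha_i|+\langle x,\theta_i\rangle$. Then $\delta\le b_i\le2$ and $\sum_Ab_i^2\le4\lambda\le8$. At the point $x$,
$$
0<g_i\le b_i,\qquad|\partial_vg_i-\alpha_i|\le\delta,\qquad|\partial_v^jg_i|\le C\delta\quad(2\le j\le k).
$$
Expand $\partial_v^k(g_i^k)$ by Leibniz's rule. Apart from $k!\,\alpha_i^k$, each product has one factor $O(\delta)$ and $k-1$ factors $O(b_i)$. As $k\ge3$, it follows that
$$
|\partial_v^kf(x)|\le\sum_{i\in A}\big(\alpha_i^2+C\delta b_i^2\big)\le\lambda+8C\delta\le1+C'\delta .
$$
This proves the inclusion. The comparison of $W_j$ with $E_j$ follows by taking zero data and dividing $u$ by $1+C\chi^{1/3}$. ∎

### Proof of Theorem 2

**Part 1.** Independent uniform directions satisfy $\mathbb P(|\langle\theta,\theta'\rangle|>\chi)\le2e^{-D\chi^2/2}$. By (T3) and a union bound, a distance-based set of at most $N$ samples has coherence at most $\sqrt{6\log(ND)/D}$ w.h.p. Theorem 1 applies.

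**Part 2.** Normalise $L=1$. We first prove a rigidity property.

*Claim.* For each $\sigma\in(0,1/5)$ there is $\eta>0$, independent of $D$, with the following property. Let $v,w$ be unit vectors, and let $f\in\mathcal F(1+\eta)$ satisfy
$$Jf=0,\qquad f(bv)=b^3/6,\qquad f(b'w)=-b'^3/6$$
for some $b,b'\in[1,2]$. Then
$$
\big|w^\top\nabla^2f(\sigma v)\,w+\sigma\langle v,w\rangle\big|\le4\sigma^2. \tag{1}
$$

Restrict $f$ to a plane containing $v$ and $w$. By the Arzelà–Ascoli theorem, it suffices to prove the bound $3\sigma^2$ when $\eta=0$.

In that case, equality in Taylor's bound forces $f(tv)=t^3/6$ on $[0,1]$. Since $\|\nabla^2f(tv)\|\le t$ and $v^\top\nabla^2f(tv)v=t$, we get $\nabla^2f(tv)v=tv$, and hence $\nabla f(tv)=t^2v/2$. Similarly, $f(tw)=-t^3/6$ and $\nabla f(tw)=-t^2w/2$. Put $a=\langle v,w\rangle$ and $h(t)=w^\top\nabla^2f(tv)w$.

Expanding at $\sigma v$ and evaluating at $w$ gives
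$$
-\frac16\ge\frac{h(\sigma)}2-\frac{\sigma^2a}2+\frac{\sigma^3}6-\frac{|w-\sigma v|^3}6 .
$$
As $|w-\sigma v|^3\le1-3\sigma a+\frac92\sigma^2$, this yields $h(\sigma)+\sigma a\le3\sigma^2$.

For the lower bound, let $\phi(t)=f(yw+tv)$ with small $y>0$. Since $\phi''(t)-t$ is nonincreasing, so is
$$
\int_0^1(1-s)\big(\phi''(st)-st\big)\,ds
=\frac{\phi(t)-\phi(0)-t\phi'(0)}{t^2}-\frac t6 .
$$
For fixed $t\in(0,1]$, the right side equals
$$\frac{ya}2+\frac{y^2}2\,\frac{h(t)+ta}{t^2}+O(y^3).$$
Letting $y\to0$ shows that $(h(t)+ta)/t^2$ is nonincreasing. Hence $h(\sigma)+\sigma a\ge\sigma^2(h(1)+a)\ge-2\sigma^2$, which proves the claim.

Now scale so that $\rho=1$. Take the data $z_1=1/6$ and $z_i=-\rho_i^3/6$ for $i\ge2$, so that $0\in\mathcal T(1)$. We may assume $c<\log2$. Then w.h.p. the first $N'=\lceil e^{cD}\rceil$ distances lie in $[1,2]$.

Suppose that $0\in\mathcal T^\star(1+\eta)$, with witness $f$, and put $v=\theta_1$. By (1), the quadratic
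$$P(\theta)=\theta^\top\nabla^2f(\sigma v)\theta+\sigma\langle v,\theta\rangle$$
satisfies $|P(\theta_i)|\le4\sigma^2$ for $2\le i\le N'$. By (T1), w.h.p. every quadratic with this property exceeds $4\sigma^2$ in modulus on a set of spherical measure at most $CD^3e^{-cD}$.

On the other hand, if $\langle v,\theta\rangle>4\sigma$, then $P(\theta)-P(-\theta)>8\sigma^2$, so $\theta$ or $-\theta$ belongs to that set. This cap has measure at least $\frac\sigma2(1-25\sigma^2)^{D/2}$. Choosing $\sigma$ small in terms of $c$ gives a contradiction. ∎

### Proof of Theorem 3

The lower bound needs a polynomial that cancels a few exceptional values and is small at all other samples.

**Lemma 2 (Correction).** Fix $a,\delta>0$, and let $N=KV$ with $K\to\infty$. Let $y\in\mathbb R^N$ satisfy $|y|^2\le VK^{-a}$, and let $G_1,\dots,G_N$ be independent standard Gaussian vectors in $\mathbb R^{D-1}$. Then w.h.p., with probability bounds uniform in $y$, some homogeneous polynomial $h$ of degree $k-1$ satisfies $\max_i|h(G_i)-y_i|\le\delta$.

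*Proof.* Here constants may also depend on $a$ and $\delta$. Start with $y^1=y$. At stage $j$, take $k-1$ disjoint, previously unused blocks of $D_j=\lfloor(D-1)2^{-j}/(k-1)\rfloor$ coordinates. Writing $x_B$ for the part of $x$ in block $B$, put
$$
\kappa_j(x,x')=\prod_B\frac{\langle x_B,x'_B\rangle}{D_j},\qquad
h_j=\sum_ly^j_l\,\kappa_j(G_l,\cdot),\qquad
Z_i=\sum_{l\ne i}y_l^j\,\kappa_j(G_l,G_i).
$$
Define the next residual by
$$
y_i^{j+1}=y_i^j\big(1-\kappa_j(G_i,G_i)\big)-Z_i\,\mathbf 1\{|Z_i|>\delta2^{-j-1}\}.
$$
Then
$$
|y_i^j-h_j(G_i)-y_i^{j+1}|\le\delta2^{-j-1}. \tag{2}
$$

The new blocks are independent of $y^j$. Conditionally on the past, therefore,
$$\mathbb E(1-\kappa_j(G_i,G_i))^2\le C/D_j,\qquad \mathbb EZ_i^2\le|y^j|^2D_j^{1-k}.$$
Put $e_j=|y^j|^2/V$ and $q=4+2/a$. Applying (T2) to $Z_i$, and using $Z^2\mathbf 1\{|Z|>t\}\le t^{2-q}|Z|^q$, we obtain
$$
\mathbb E[e_{j+1}\mid\text{past}]\le C^j\big(e_j/D+Ke_j^{q/2}\big).
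$$

Stop as soon as $e_j\le D^{-k}$. While $D^{-k}<e_j\le K^{-a}$, the right side is at most $2C^je_j^{1+1/k}$. Define $b_1=K^{-a}$ and $b_{j+1}=b_j^{1+1/(2k)}$. By Markov's inequality, the bounds $e_j\le b_j$ hold until the process stops, except with probability at most
$$\sum_j2C^jb_j^{1/(2k)}=o(1).$$
When they hold, it stops within $O(\log\log D)$ stages, during which $D_j\ge1$. The last residual has norm at most $D^{-1/2}\le\delta/2$. Summing (2) shows that $h=\sum_jh_j$ has the required property. ∎

**Normalisation.** The relation $r\sim\rho$ follows from (T3). Condition on $R$, and rescale so that $r=1$ and $\tau(1)=1$. The unordered neighbours are now independent and uniform in the ball of radius $\beta$. Moreover, $\tau(t)=1-\lambda+\lambda t^k$ for some $\lambda\in[0,1]$. All estimates below are uniform in $\lambda$, and constants may depend on an upper bound for $\beta$.

Put $K=N/V=\beta^D$ and $\Delta=\beta^2-1$, so that $D\Delta$ is comparable to $\Lambda$. For a unit vector $e$, use the coordinates
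$$
t=\langle x,e\rangle=\sqrt\Delta\,\xi,\qquad s=|x|^2-t^2=1+\Delta\zeta .
$$
The ball becomes $\{\xi^2+\zeta\le1,\ \zeta\ge-1/\Delta\}$. The region of Definition 1 becomes the fixed convex body
$$\Omega=\{\xi^2+\zeta\le1,\ \zeta\ge0\}.$$
The space $\mathcal Q$ is spanned by the $\xi^a\zeta^b$ with $a+2b<k$.

Regard $\tau=\tau(|x|)$ as a function of $(\xi,\zeta)$, and set $\|q\|=\max_\Omega|q|/\tau$. On a fixed neighbourhood of $\Omega$, the function $\tau$ is bounded above and below and is uniformly Lipschitz. By equivalence of norms, the coefficients of $q$ in $(\xi,\zeta)$ are $O(\|q\|)$, and
$$
q/\tau\ \text{ is } C\|q\|\text{-Lipschitz on that neighbourhood.} \tag{3}
$$

Let $\nu$ be the measure giving the expected number of neighbours in a set. The volumes of the unit balls of $\mathbb R^{D-1}$ and $\mathbb R^D$ have ratio comparable to $\sqrt D$. Hence, in the coordinates $(\xi,\zeta)$, the density of $\nu$ is comparable to
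$$V\Lambda^{3/2}(1+\Delta\zeta)^{(D-3)/2}.$$
For large $D$, Bernoulli's inequality shows that this density is
$$
\text{at least } VK^{\zeta/2}/C\ \text{ for }0\le\zeta\le1,\qquad
\text{at most } CV\Lambda^{3/2}K^{\zeta/2}\ \text{ for }\zeta\le0. \tag{4}
$$
Fix a small $\delta>0$.

**Upper bound.** By (T1), w.h.p. every $p$ that is admissible for zero data satisfies $\nu(|p|>\tau)\le CV\Lambda$. Take any such $p$ and any unit vector $e$. Let $q(t,s)$ be the mean of $p$ over the sphere with coordinates $(t,s)$. Then $q\in\mathcal Q$ and $q(t,0)=p(te)$.

Wherever $|q|>\tau$, (T2) shows that $|p|>\tau$ on at least a fraction $c_k$ of the corresponding sphere. Therefore $\nu(|q|>\tau)\le CV\Lambda$.

By (4), every disc of radius $\delta$ in $\Omega$ has measure at least $\delta^2VK^{\delta/2}/C$, which eventually exceeds this bound. Every such disc thus contains a point where $|q|\le\tau$. These points come within $C\delta$ of each point of $\Omega$, so (3) gives $\|q\|\le1+C\delta\|q\|$. Consequently,
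$$
|\partial_e^jp(0)|=|\partial_t^jq(0,0)|\le(1+C'\delta)\Psi_j .
$$

**Lower bound.** Let $q$ be extremal in Definition 1. Fix $e$, and let $p(x)=q(t,s)$, so that $p\in\mathcal P$. By (3), $|p|\le(1+C\delta)\tau$ at every neighbour with $\zeta\ge-\delta$. Call the other neighbours exceptional, and set
$$y_i=p(x_i)\,\mathbf 1\{\zeta_i<-\delta\}.$$

Throughout the ball we have $\xi^2\le1+|\zeta|$, and so $p^2\le C(1+|\zeta|)^{k-1}$. For large $D$ and all $T\ge\delta$, (4) gives
$$
\int_{\zeta<-T}(1+|\zeta|)^{k-1}\,d\nu\le VK^{-T/3}. \tag{5}
$$
If $K^{\delta/3}\ge D^k$, then w.h.p. there are no exceptional neighbours, and $p/(1+C\delta)$ is admissible.

Otherwise $N\le D^{C/\delta}$. Applying (5) with $T=\delta$ and with $T=\log D$ shows that w.h.p.
$$|y|^2\le VK^{-\delta/4},\qquad \max_i|\zeta_i|\le\log D .$$
Write the component of $x_i$ orthogonal to $e$ as $x_i^\perp=\sqrt{s_i}\,G_i/|G_i|$. Here the $G_i$ are independent standard Gaussian vectors, independent of all $(t_i,s_i)$ and hence of $y$. Lemma 2 gives a homogeneous $h$ with $|h(G_i)-y_i|\le\delta$ for all $i$.

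Put $\tilde h(x)=h(\sqrt D\,x^\perp)$. Then
$$
\tilde h(x_i)=\big(Ds_i/|G_i|^2\big)^{(k-1)/2}h(G_i).
$$
W.h.p. the prefactor is $1+O(D^{-1/3})$ for all $i$, by Gaussian concentration and the bound on $\zeta_i$. Also $|y_i|\le C(\log D)^k$. Thus $|\tilde h(x_i)-y_i|\le2\delta$.

Since $\min_is_i\to1$, we have $\tau\ge1/2$ at all neighbours. So $(p-\tilde h)/(1+C\delta)$ is admissible. The correction $\tilde h$ vanishes on the axis $\mathbb Re$, and therefore does not change $\partial_e^jp(0)$.

In both cases, $W_j\ge\Psi_j/(1+C\delta)$ w.h.p. As $\delta$ was arbitrary, $W_j\sim\Psi_j$. The statement on $E_j$ follows from Theorem 2(1). ∎

### Proof of Corollary 1

Normalise $r=1$ and $L=6$, and write $q=u+gt+\frac12ht^2+bs$. Put
$$
A=\min_{1<x\le\beta}\frac{1+x^3}{x^2-1}=\gamma+\frac1{\gamma-1}.
$$
The constraints at $(0,1)$ and $(0,\gamma^2)$ give $|u|\le1+A=\gamma^2/(\gamma-1)$. Those at $(0,1)$ and $(\pm\sqrt{\gamma^2-1},1)$ give $|h|\le2A$. Both bounds are attained by $q=1-A(t^2+s-1)$, which is feasible by the definition of $A$.

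The constraints at $(\pm\sqrt{\tilde\gamma^2-1},1)$ give $|g|\le\tilde\gamma^3/\sqrt{\tilde\gamma^2-1}$. This number is the minimum of $x^3/\sqrt{x^2-1}$ on $(1,\beta]$. Since $s\ge1$ on the region, $q=gt$ attains it. ∎

### Proof of Corollary 2

Restrict $q$ to $t=0$ and, conversely, take $q=Q(t^2+s)$. This shows that $\Psi_0$ is the maximum of $Q(0)$ over polynomials of degree at most $m$ with $|Q(x^2)|\le\tau(x)$ on $[r,R]$. Chebyshev's extremal property gives
$$
\tau(r)\le\frac{\Psi_0}{T_m\big(\frac{\beta^2+1}{\beta^2-1}\big)}\le\tau(R)\le\beta^k\tau(r),
\qquad \frac{\beta^2+1}{\beta^2-1}=\coth\frac\Lambda D .
$$
If $\log N=o(D)$, then $\beta\to1$, and the first formula follows. For the second, take $L=0$ and $\bar\epsilon=1$. By linear programming duality, the stated minimum is then $W_0$. ∎

### Proof of Proposition 1

Let $M=D^5$ and $N'=\lceil e^{2\sqrt D}\rceil$. Select the ranks $1,\dots,M$ and $N'+1,\dots,N'+M$, and scale this set to radius one. By (T3), the squared radii are w.h.p. $1-(4+o(1))/\sqrt D$ in the first group and $1-o(D^{-1/2})$ in the second.

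Write a quadratic as $p=u+b|x|^2+\langle g,x\rangle+\frac12x^\top H_0x$, with $H_0$ traceless. Given the radii, the expected mean of $p^2$ over the set is
$$
S+(1-o(1))\Big(\frac{|g|^2}D+\frac{\|H_0\|_F^2}{2D^2}\Big),
$$
where $S$ is the mean of $(u+b|x_i|^2)^2$.

The variance of the squared radii gives $S\ge(4-o(1))b^2/D$. Also $|u|\le\sqrt S+|b|$. Hence $u^2+4Db^2\le(1+o(1))D^2S$. The squared norm of the triple is at most $u^2+|g|^2+4Db^2+\|H_0\|_F^2$. So the conditional expectation of $\Phi^\top\Phi/(2M)$ has smallest eigenvalue at least $(1-o(1))/(2D^2)$.

The rows of $\Phi$ are conditionally independent and have norm at most 2. The deviation from this expectation is therefore $O_{\mathbb P}(M^{-1/2})=o_{\mathbb P}(D^{-2})$ in Frobenius norm. Since $1/\sqrt2>0.7$, the set is $\mu_0$-poised w.h.p.

Every minimum-radius poised set is then contained in $\mathcal N_{N'+M}$. Removing samples cannot decrease $E_0$, and Corollary 2 applies to $\mathcal N_{N'+M}$ with $\Lambda\sim2\sqrt D$. ∎

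### Proof of Theorem 4

Write $p\in\mathcal P$ as $Q(|x|^2)+h(x)$, where $\deg Q\le m$ and $h$ has mean zero on every sphere about the origin. By (T2), the set $\{h\ge0\}$ occupies at least a fraction $c_k$ of every centred ball or annulus. By (T1) and (T3), if $C_0$ is large enough, then w.h.p. each group meets every such set.

Let $p$ be admissible for zero data. In group $l$, choose a sample with $(-1)^lh\ge0$, and call its distance $r_l$. Then $(-1)^lQ(r_l^2)\le\tau(r_l)$. Lagrange interpolation gives
$$
p(0)=Q(0)=\sum_lQ(r_l^2)\prod_{i\ne l}\frac{r_i^2}{r_i^2-r_l^2},
$$
and the $l$th product has sign $(-1)^l$. By (T3), all distances in group $l$ are $(1+o_{\mathbb P}(1))\gamma_l\rho$. This proves the upper bound on $W_0$.

For the lower bound, let $Q$ interpolate the values $(-1)^l\tau(\gamma_l\rho)$ at the points $\gamma_l^2\rho^2$. Then $Q(|x|^2)$ is admissible after division by $1+o_{\mathbb P}(1)$, and $Q(0)$ is the stated sum. Theorem 2(1) gives $E_0\sim W_0$. ∎

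### Proof of Corollary 3

With $\gamma_1=2$, the sum in Theorem 4 equals $\frac16L\rho^3(\frac43+\frac83)=\frac23L\rho^3$.

For $x\ge1$ we have $|4-3x^2|\le x^3$, because $4-3x^2\le1$ and $x^3-3x^2+4=(x-2)^2(x+1)$. Hence $\frac L6(4\rho^3-3\rho|x|^2)$ is admissible for zero data on every neighbour set. This proves item 1, and item 2 follows from Theorem 2(1).

For item 3, take
$$u(x)=\frac{L\rho^3}{48}\big(1-|x|^2/\rho^2\big)_+^3,$$
which vanishes at every sample. Along a unit-speed line, $(1-|x|^2)_+^3$ has the form $(a-t^2)_+^3$ with $a\le1$. Its third derivative on $t^2\le a$ is $72at-120t^3$, which is bounded in modulus by 48. Thus $u\in\mathcal F(L)$, and $E_0\ge u(0)=L\rho^3/48$. ∎
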